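\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\Sp{\mathbb{S}}
\newcommand\V{\mathcal{V}}
\newcommand\D{\mathcal{D}}
\newcommand\T{\mathcal{T}}
\newcommand\Pc{\mathcal{P}}
\newcommand\G{\mathcal{G}}
\newcommand\Fp{\widetilde{\mathcal{F}}_{p,\nu,s}}
\newcommand\Ef{E^{\mathrm{fix}}}
\newcommand\El{E^{\mathrm{lin}}}
\newcommand\Hb{\mathbf{H}}
\newcommand\Pb{\mathbf{P}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\ii{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}

\title{Shallow ReLU$^s$ Networks in $L^p$-Type Spaces:\\
Exact Approximation Rates for Arbitrary Parameter Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
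We determine how well shallow ReLU$^s$ networks approximate the $L^p$-type space $\Fp$ in $L^2$ of the unit ball, for an arbitrary parameter measure $\nu$ and all $1\le p\le\infty$. Each dyadic cell of the parameter space receives an explicit weight, and $\gamma_m$ denotes the $m$th largest weight. The worst-case error of width-$m$ networks has a given power-type order if and only if $m^{1/2-1/p}\gamma_m$ has that order. No logarithm is lost, and the network weights are unrestricted. For $p\le2$, the best fixed hidden layer is governed in the same way by $\gamma_m$, so training gains exactly the factor $m^{1/2-1/p}$. For cascade measures the error is of order $m^{-\frac12-\frac{2s+1}{2D_q}}$, where $D_q$ is a R\'enyi dimension whose index depends on $p$. For $p>1$, the Barron rate $m^{-\frac12-\frac{2s+1}{2d}}$ is the true order precisely when $\nu$ has a nonzero absolutely continuous part. These results sharpen the main approximation theorem of Li, Liu and Shi, which treats the uniform measure, and solve their open problem on general parameter measures.
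\end{abstract}

\section{Introduction}\label{sec:intro}

Networks with the activation $\sigma_s(t)=\max\{0,t\}^s$, $s\in\mathbb N_0$, are a standard tool for approximating functions of many variables. (Here $\sigma_0$ is the indicator of $(0,\infty)$.) Their natural targets are continuous mixtures of neurons,
\[
 f(x)=\int_{\V}a(w,b)\,\sigma_s(w\cdot x+b)\dd\nu(w,b),\qquad \V=\Sp^{d-1}\times[-1,1].
\]
Requiring $a\in L^p(\nu)$ defines the $L^p$-type space $\Fp$ \citep{CMM,CLW}. The choice $p=2$ gives the reproducing kernel Hilbert space of a random feature model, and every $\Fp$ is contained in the Barron space \citep{Bach}. We approximate such targets by elements of
\[
 \Sigma_m^s=\Big\{\sum_{j=1}^m a_j\sigma_s(w_j\cdot x+b_j):\ a_j,b_j\in\R,\ w_j\in\R^d\Big\}.
\]

The measure $\nu$ records which neurons the target may use, and it is often far from uniform. Networks without biases, sparse or quantized directions, and clustered features all lead to singular measures. The exponent $p$ controls how much the target may rely on neurons that are rare under $\nu$. We therefore ask: \emph{how do $\nu$ and $p$ together determine the width needed for a given accuracy?} We answer this question for the $L^2$ error on the unit ball.

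\subsection{Related Work}

We review results for the uniform measure first, and then results that take the geometry of the parameters into account.

Our starting point is the main approximation theorem of \citet{LLS}. For the uniform measure $\tau_d$ on $\Sp^d$ and $p^*=\frac{2d+2}{d+3}$, it bounds the $L^2$ error by a constant times
\begin{equation}\label{eq:LLS}
 m^{-\frac{p(2s+2d+1)-2d}{2dp}}\quad(1\le p\le p^*),\qquad
 m^{-\frac{p(4s+3d-1)-2d+2}{4dp}}\quad(p^*<p<2).
\end{equation}
Its proof depends on rotation invariance through the Funk--Hecke formula. The authors ask whether \eqref{eq:LLS} is sharp, and what happens for other measures.

A stronger benchmark comes from the inclusion in the Barron space. For all $\nu$ and $p$, the results of \citet{SX} and \citet{Siegel} give the upper bound
\begin{equation}\label{eq:barron}
 m^{-\frac12-\frac{2s+1}{2d}},
\end{equation}
which already improves on \eqref{eq:LLS} but involves neither $\nu$ nor $p$. On the full Barron ball, those papers show that \eqref{eq:barron} is sharp when the outer weights are bounded, and sharp up to logarithms in general. For Lebesgue parameter measure, \citet{HT} place the $L^p$-type spaces between two Sobolev spaces and prove $L^p$ error bounds for sampled neurons. For a prescribed hidden layer, \citet{LMX} bound the error above and below in terms of the fill distance and separation of the parameters.

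Parameters confined to a set of lower dimension allow better upper bounds \citep{Mhaskar,SX}. Neurons that are active only on a small cap are also cheaper to approximate, which underlies the weighted variation spaces of \citet{DNPS} and \citet{YS}. To our knowledge, no earlier result gives the order of approximation of $\Fp$ for a general $\nu$, or shows how that order depends on $p$.

Several of our tools are classical. Adaptive dyadic partitions go back to \citet{BS}, and the improvement for singular measures to \citet{Borzov}. \citet{KN} used such partitions to estimate widths of Sobolev embeddings through the $L^q$-spectrum of a measure. Our lower bound is modeled on the use of Hankel matrices in rational approximation, where Kronecker's theorem turns a bound on the degree into a bound on the rank \citep{Peller}.

\subsection{Contributions}

\begin{itemize}
\item For every $\nu$ and every $1\le p\le\infty$, Theorem~\ref{thm:main} characterizes all power-type rates on $\Fp$ by one explicit sequence, $m^{1/2-1/p}\gamma_m$. The measure may have atoms and may charge hyperplanes arbitrarily close to the boundary of the ball. The lower bounds allow unbounded network weights.
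\item For $1\le p\le2$, Theorem~\ref{thm:fixed} gives the corresponding characterization for fixed hidden layers and for Kolmogorov widths. The gain from training is $m^{1/2-1/p}$, independently of $\nu$.
\item Corollaries~\ref{cor:exponent}--\ref{cor:pdep} give a formula for the optimal exponent and the exact order for several families of measures. In particular, the rates \eqref{eq:LLS} are not sharp, and for $p>1$ the rate \eqref{eq:barron} can be improved exactly when $\nu$ is singular.
\end{itemize}

Section~\ref{sec:prelim} defines the errors and the sequence $\gamma_m$. Section~\ref{sec:approx} states the main theorems and the estimates behind them. Explicit rates follow in Section~\ref{sec:rates}, and open questions in Section~\ref{sec:conclusion}. The appendices contain a symbol table and all proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $s\in\mathbb N_0$, $\Omega$ is the unit ball of $\R^d$, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

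\subsection{Function Spaces}

\paragraph{$L^p$-type spaces.}
For $\theta=(w,b)\in\V$ write $\sigma_\theta(x)=\sigma_s(w\cdot x+b)$. For a finite signed measure $\mu$ on $\V$ write $f_\mu=\int\sigma_\theta\dd\mu(\theta)$. Let $\nu$ be a Borel measure on $\V$ of mass at most one. Then
\[
 \Fp=\{f_{a\nu}:a\in L^p(\nu)\},\qquad \|f\|_{\Fp}=\inf\{\|a\|_{L^p(\nu)}:f=f_{a\nu}\}.
\]
The space $\Pi_s$ of polynomials of degree at most $s$ is spanned on $\Omega$ by $\binom{d+s}{s}$ neurons that are active on all of $\Omega$. Parameters outside $\V^\circ=\Sp^{d-1}\times(-1,1)$ contribute only elements of $\Pi_s$. To exclude a trivial case, we assume $\nu(\V^\circ)>0$.

\paragraph{Approximation errors.}
With suprema taken over the unit ball of $\Fp$, put
\[
 E_m=E_m(\nu,p)=\sup_f\inf_{g\in\Sigma_m^s}\|f-g\|,\qquad
 \El_m=\inf_{\dim V\le m}\ \sup_f\ \inf_{g\in V}\|f-g\|.
\]
In the Kolmogorov width $\El_m$, the space $V$ ranges over subspaces of $L^2(\Omega)$. Allowing only spaces spanned by $m$ neurons defines $\Ef_m\ge\El_m$, the error of the best fixed hidden layer.

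\paragraph{Parameters on $\Sp^d$.}
The homogeneous parameterization used for \eqref{eq:LLS} is also covered. Given $\nu$ on $\Sp^d$, let $\nu'$ be the image of its restriction to $\{|b|<|w|\}$ under the bijection $(w,b)\mapsto(w,b)/|w|$ onto $\V^\circ$. On this set $|w|^s\in[2^{-s/2},1]$, and all other neurons lie in $\Pi_s$. Hence
\[
 2^{-s/2}E_m(\nu',p)\le E_m(\nu,p),\qquad E_{m+\dim\Pi_s}(\nu,p)\le E_m(\nu',p),
\]
and likewise for $\Ef_m$ and $\El_m$.

\subsection{Background: Dyadic Cells}

On $\V^\circ$ we write $b=-\cos\varphi$ with $0<\varphi<\pi$. Then $y=\sin\varphi$ is the radius of the section of $\Omega$ by the hyperplane $w\cdot x+b=0$.

Partition the boundary of $[-1,1]^d$ into its $2d$ faces, subdivide the faces dyadically, and project radially. This gives nested Borel partitions $\mathcal S_j$ of $\Sp^{d-1}$, with $2^{j(d-1)}$ pieces per face. A \emph{cell of level} $j\ge2$ is a set
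\[
 Q=\{(w,\varphi):w\in S,\ k\pi2^{-j}\le\varphi<(k+1)\pi2^{-j}\},\qquad S\in\mathcal S_j,\quad 1\le k\le2^j-2.
\]
Let $\D_j$ be the family of these cells, and $\D=\bigcup_j\D_j$. Every cell is the disjoint union of $2^d$ \emph{children}. Cells with $k=1$ or $k=2^j-2$ have no parent and are called \emph{roots}. The roots partition $\V^\circ$.

Put $\ell_Q=2^{-j}$ for $Q\in\D_j$, and $h_Q=\ell_{Q_0}$, where $Q_0$ is the root containing $Q$. Then
\begin{equation}\label{eq:height}
 \ell_Q\le h_Q\le\tfrac14,\qquad 2h_Q\le y\le2\pi h_Q\quad\text{on }Q.
\end{equation}
With the convention $0^0=0$, define
\begin{equation}\label{eq:weights}
 v_Q=\ell_Q^{\,s+\frac12}h_Q^{\,s+\frac d2},\qquad \omega_Q=v_Q\,\nu(Q)^{1-\frac1p}.
\end{equation}
Roughly, the hyperplanes in $Q$ sweep out a slab of thickness $\ell_Qh_Q$ and radius $h_Q$, and $v_Q$ is the $L^2$ norm of a function of height $(\ell_Qh_Q)^s$ on this slab. Only finitely many $\omega_Q$ exceed any positive number. We let
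\[
 \gamma_1\ge\gamma_2\ge\dots>0
\]
be the nonzero weights $\omega_Q$, $Q\in\D$, in nonincreasing order and with multiplicity.

\section{Approximation Results}\label{sec:approx}

A positive sequence $(\rho_m)$ is of \emph{power type} if, for some $\alpha_1,\alpha_2,C>0$,
\[
 C^{-1}(n/k)^{\alpha_1}\le\rho_k/\rho_n\le C(n/k)^{\alpha_2}\qquad(1\le k\le n).
\]
Examples are $m^{-\alpha}\log^{\alpha'}(m+1)$ with $\alpha>0$ and $\alpha'\in\R$. Between sequences, $\lesssim$ and $\asymp$ refer to all large $m$, with constants independent of $m$.

\subsection{Approximation of $L^p$-type Spaces}

\begin{theorem}[Exact rates for an arbitrary parameter measure]\label{thm:main}
Let $\nu$ be any measure as in Section~\ref{sec:prelim}.
\begin{enumerate}
\item[(i)] For $1\le p\le\infty$ and every sequence $(\rho_m)$ of power type,
\[
 E_m\lesssim\rho_m\iff m^{\frac12-\frac1p}\gamma_m\lesssim\rho_m,
 \qquad
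 E_m\asymp\rho_m\iff m^{\frac12-\frac1p}\gamma_m\asymp\rho_m.
\]
\item[(ii)] If $1\le p\le2$ and $\gamma_{2m}\gtrsim\gamma_m$, then $E_m\asymp m^{\frac12-\frac1p}\gamma_m$.
\end{enumerate}
\end{theorem}

Part (i) requires no regularity of $\nu$ or of $(\gamma_m)$. Some hypothesis is needed in (ii): for a Dirac measure, $E_m=0$ while $\gamma_m\asymp2^{-(s+1/2)m}$.

\begin{theorem}[Fixed hidden layers]\label{thm:fixed}
Let $1\le p\le2$. Both parts of Theorem~\ref{thm:main} remain true if $m^{\frac12-\frac1p}\gamma_m$ is replaced by $\gamma_m$ and $E_m$ by either $\Ef_m$ or $\El_m$. In particular, if $\gamma_{2m}\gtrsim\gamma_m$, then
\[
 \Ef_m\asymp\El_m\asymp\gamma_m,\qquad E_m\asymp m^{\frac12-\frac1p}\Ef_m.
\]
\end{theorem}

Each realization of a random feature model is a fixed hidden layer, so this also bounds the worst-case error of random features from below. For $p=2$, the number $(\El_{m-1})^2$ is the $m$th eigenvalue of the kernel $\int\sigma_\theta(x)\sigma_\theta(x')\dd\nu(\theta)$ on $L^2(\Omega)$. These eigenvalues are thus of order $\gamma_m^2$ whenever $\gamma_{2m}\gtrsim\gamma_m$.

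\subsection{Upper and Lower Bounds}

The theorems follow from two estimates whose constants are uniform in $\nu$ and $p$. Call a finite set $\T\subset\D$ a \emph{tree} if it contains the parent of each of its non-root members. The maximal cells not belonging to $\T$ form a partition $\Pc(\T)$ of $\V^\circ$. At most $2^d\#\T$ of them are not roots.

\begin{lemma}[Approximation on a tree]\label{lem:tree}
There is $C=C(d,s)$ with the following property. For every tree $\T$ there is a space $V_\T$, spanned by at most $C(1+\#\T)$ neurons, such that every finite signed measure $\mu$ on $\V$ satisfies
\[
 \inf_{g\in V_\T}\|f_\mu-g\|^2\le C\sum_{Q\in\Pc(\T)}v_Q^2\,|\mu|(Q)^2.
\]
\end{lemma}

Choosing the tree from $\nu$ alone gives a fixed hidden layer. Refining it according to the density $a$ gives the additional gain for $p<2$.

\begin{corollary}[Upper bounds]\label{cor:upper}
Put $e_n=n^{\frac12-\frac1p}\gamma_n$. There is an integer $C=C(d,s)$ such that, for all $n\ge1$,
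\[
 E_{Cn}\le Ce_n,\quad \Ef_{Cn}\le C\gamma_n\quad(1\le p\le2),\qquad
 E_{Cn}^2\le C\sum_{k\ge0}e_{2^kn}^2\quad(2<p\le\infty).
\]
\end{corollary}

\begin{lemma}[Lower bounds]\label{lem:lower}
Let $C_0\ge1$ and $\kappa>0$. There is $c=c(d,s,C_0,\kappa)>0$ such that, if $1\le p\le\infty$ and the index $n$ satisfies
\begin{equation}\label{eq:regular}
 \gamma_k\le C_0(n/k)^\kappa\gamma_n\qquad(1\le k\le n),
\end{equation}
then $E_m\ge c\,n^{\frac12-\frac1p}\gamma_n$ and $\El_m\ge c\,\gamma_n$ for $1\le m\le cn$.
\end{lemma}

To prove Lemma~\ref{lem:lower}, we construct a bounded linear map from $L^2(\Omega)$ to matrices with the Frobenius norm. It sends every neuron to a matrix of rank at most two, so a network of width $m$ has rank at most $2m$ whatever its coefficients. It sends a suitable target to a well-conditioned matrix of size comparable to $n$.

Lemma~\ref{lem:tree} and Corollary~\ref{cor:upper} are proved in Appendix~\ref{app:upper}, Lemma~\ref{lem:lower} in Appendix~\ref{app:lower}, and the two theorems in Appendix~\ref{app:main}.

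\section{Explicit Rates}\label{sec:rates}

In this section $1\le p\le\infty$ unless stated otherwise. The proofs are in Appendix~\ref{app:rates}.

\begin{corollary}[The optimal exponent]\label{cor:exponent}
Let $t^*=\inf\{t>0:\sum_{Q\in\D}\omega_Q^t<\infty\}$. For every $\nu$,
\[
 \sup\{\alpha:E_m=O(m^{-\alpha})\}=\frac1{t^*}+\frac1p-\frac12,
\]
where $1/0=\infty$. If $\nu$ has compact support in $\V^\circ$, then $t^*$ is determined by the $L^q$-spectrum $T_\nu(q)=\limsup_{j}\frac1j\log_2\sum_{Q\in\D_j}\nu(Q)^q$:
\[
 t^*=\inf\big\{t>0:T_\nu\big((1-\tfrac1p)t\big)<(s+\tfrac12)t\big\}.
\]
\end{corollary}

For measures with a single scaling exponent, the order does not depend on $p$. Balls in the next statement are Euclidean balls in the variables $(w,b)$.

\begin{corollary}[Regular and singular measures]\label{cor:regular}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<d_0\le d$. Suppose that, for $0<\varepsilon\le1$, the support of $\nu$ is covered by $O(\varepsilon^{-d_0})$ balls of radius $\varepsilon$. Suppose also that $\nu\ge\nu_0$, where $\nu_0(\V^\circ)>0$ and all balls of radius $\varepsilon$ have $\nu_0$-measure at most $C\varepsilon^{d_0}$. Then $E_m\asymp m^{-\frac12-\frac{2s+1}{2d_0}}$.
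\item[(ii)] If $\nu$ has a nonzero absolutely continuous part with respect to $\mathrm{d}w\,\mathrm{d}b$, then $E_m\asymp m^{-\frac12-\frac{2s+1}{2d}}$. If $\nu$ is singular and $p>1$, then $E_m=o\big(m^{-\frac12-\frac{2s+1}{2d}}\big)$.
\end{enumerate}
\end{corollary}

For $\tau_d$, the exact exponent exceeds the two exponents in \eqref{eq:LLS} by $\frac1p-\frac12$ and by $\frac1{2d}+\frac{d-1}{2d}(\frac1p-\frac12)$, respectively. Nothing changes at $p^*$. By Theorem~\ref{thm:fixed}, the first expression in \eqref{eq:LLS} is the exact order for fixed hidden layers on the whole range $1\le p\le2$.

When the mass is spread unevenly, the order does depend on $p$.

\begin{corollary}[Rates that depend on $p$]\label{cor:pdep}
Let $\nu$ be a probability measure carried by a root $Q_0$.
\begin{enumerate}
\item[(i)] (Cascades.) Suppose that each cell in $Q_0$ divides its mass among its children in fixed proportions $\pi_1,\dots,\pi_{2^d}$, at least two of which are positive. Let $q\in[0,1)$ be the unique solution of $(1-\frac1p)\log_2\sum_i\pi_i^q=(s+\frac12)q$. Then
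\[
 E_m\asymp m^{-\frac12-\frac{2s+1}{2D_q}},\qquad D_q=\frac{\log_2\sum_i\pi_i^q}{1-q}.
\]
Unless all positive $\pi_i$ are equal, the rate improves strictly as $p$ increases.
\item[(ii)] (Atoms with power-law masses.) Let $\nu$ be proportional to $\sum_{k\ge1}k^{-\alpha}\delta_{\theta_k}$ with $\alpha>1$. Suppose that, for every $j$, the first $2^{jd}$ atoms lie in different $j$th-generation descendants of $Q_0$. Then
\[
 E_m\asymp m^{-\frac12-\frac{2s+1}{2d}-(\alpha-1)(1-\frac1p)}.
\]
\end{enumerate}
\end{corollary}

In (ii) the support has full dimension, yet for any $p>1$ the exponent can be arbitrarily large. The dimension of the support therefore does not determine the rate.

\section{Conclusion and Discussion}\label{sec:conclusion}

The weights \eqref{eq:weights} determine every power-type rate of $L^2$ approximation of $\Fp$ by shallow ReLU$^s$ networks. They account for the distribution of $\nu$, the integrability of the density and the boundary of the domain. This settles the questions of \citet{LLS} on sharpness and on general parameter measures. Three related problems are not addressed here.

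\begin{itemize}
\item \textbf{Other error norms.} Both bounds use orthogonality in $L^2$. In other norms, we expect the overlap pattern of the hyperplanes to matter as well.
\item \textbf{Other domains.} The factor $h_Q^{s+d/2}$ is specific to the ball. The work of \citet{YS} suggests that on a convex body it should be replaced by a quantity defined through small caps.
\item \textbf{Dependence on the dimension.} We have not tracked how the constants depend on $d$.
\end{itemize}

\appendix

\section{Symbol Table}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$E_m,\ \Ef_m,\ \El_m$ & errors of networks, fixed hidden layers and linear spaces\\
$\varphi,\ y$ & $b=-\cos\varphi$ and $y=\sin\varphi$\\
$\ell_Q,\ h_Q$ & size of the cell $Q$ and size of its root\\
$v_Q,\ \omega_Q,\ \gamma_m$ & the weights \eqref{eq:weights} and the $m$th largest $\omega_Q$\\
$e_m$ & $m^{1/2-1/p}\gamma_m$\\
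$\beta$ & $s+\frac12$\\
$r$ & $s+\frac{d+1}2$, so that $2r=2\beta+d$\\
$\lambda$ & $s+1+\frac d2=r+\frac12$, so that $v_Q=\ell_Q^\beta h_Q^{\lambda-1}$\\
$R$ & the integer $s+d$, which satisfies $R\ge r+\frac12$\\
$\mathcal R\psi(w,t)$ & integral of $\psi$, extended by zero, over $\{w\cdot x=t\}$\\
\hline
\end{tabular}
\end{center}

In Appendices~\ref{app:upper} and~\ref{app:lower} we write $t=\cos\varphi$ and use the following elementary fact. For $\psi\in L^2(\Omega)$, the function $F(w,t)=\int_\Omega\psi(x)\sigma_s(w\cdot x-t)\dd x$ is, for each $w$, the unique continuous distributional solution of
\begin{equation}\label{eq:ode}
 \partial_t^{s+1}F=(-1)^{s+1}s!\,\mathcal R\psi,\qquad F=0\ \text{ for }t\ge1.
\end{equation}

\section{Proofs of Lemma~\ref{lem:tree} and Corollary~\ref{cor:upper}}\label{app:upper}

Constants in this appendix depend only on $d$ and $s$. Let $\widetilde C_N^{\alpha}$ be the orthonormal polynomials on $[-1,1]$ for the weight $(1-t^2)^{\alpha-1/2}$. The Gegenbauer differential equation gives, for $N\ge1$,
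\begin{equation}\label{eq:rodrigues}
 \frac{\mathrm d}{\mathrm dt}\Big[(1-t^2)^{\alpha+\frac12}\widetilde C_{N-1}^{\alpha+1}\Big]
 =-\sqrt{N(N+2\alpha)}\,(1-t^2)^{\alpha-\frac12}\widetilde C_N^{\alpha}.
\end{equation}
We use the singular value decomposition of the Radon transform on the ball \citep{Davison,Louis}; see also \citet{Petrushev}. It states that if $\psi_N\in\Pi_N$ is orthogonal to $\Pi_{N-1}$ in $L^2(\Omega)$, then for $|t|<1$
\begin{equation}\label{eq:svd}
 \mathcal R\psi_N(w,t)=(1-t^2)^{\frac{d-1}2}\widetilde C_N^{d/2}(t)Y_N(w),\qquad
 \|Y_N\|_{L^2(\Sp^{d-1})}^2=\frac{2(2\pi)^{d-1}\|\psi_N\|^2}{(N+1)\cdots(N+d-1)},
\end{equation}
where $Y_N$ is a spherical polynomial of degree at most $N$.

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We argue by duality. Let $\psi\in L^2(\Omega)$ be orthogonal to $\Pi_s$, and put $F(\theta)=\int_\Omega\psi\sigma_\theta$. Write $\|\cdot\|_2$ for the norm of $L^2(\mathrm dw\,\mathrm d\varphi)$. Each cell is a box with sides comparable to $\ell_Q$ in the coordinates given by $\varphi$ and a face of the cube. Let $\nabla$ denote differentiation in these coordinates.

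\emph{Step 1: Frequency decomposition.}
Expand $\psi=\sum_{N>s}\psi_N$ in orthogonal polynomials. By \eqref{eq:ode}, \eqref{eq:svd} and $s+1$ applications of \eqref{eq:rodrigues},
\[
 \int_\Omega\psi_N\sigma_\theta=c_N\,y^{2\lambda-1}\widetilde C^{\lambda}_{N-s-1}(\cos\varphi)Y_N(w),\qquad |c_N|\lesssim N^{-s-1}.
\]
Grouping the terms with $2^k\le N<2^{k+1}$ gives, pointwise on $\V^\circ$,
\[
 F=y^{2\lambda-1}G,\qquad G=\sum_{k\ge0}G_k.
\]
Here $G_k$ is a spherical polynomial in $w$ and an even trigonometric polynomial in $\varphi$, of degree at most $2^{k+1}$ in each. The functions $y^\lambda\widetilde C_N^\lambda(\cos\varphi)$ are orthonormal in $L^2(0,\pi)$. Hence the numbers $A_k=2^{kr}\|y^\lambda G_k\|_2$ satisfy
\begin{equation}\label{eq:Ak}
 \sum_kA_k^2\lesssim\|\psi\|^2.
\end{equation}

\emph{Step 2: Local bounds.}
We need two standard weighted polynomial inequalities \citep[cf.][]{MT}, whose short proofs we include. Put $n=2^k$ and $W(\varphi)=(|\sin\varphi|+1/n)^\lambda$. Let $T$ be a trigonometric polynomial of degree at most $2n$, and take norms over a period.

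Since $\|T\|_{L^\infty}^2\lesssim n\|T\|_{L^2}^2$, the set $\{|\sin\varphi|\le c/n\}$ carries at most half of $\|T\|_{L^2}^2$ if $c$ is a small absolute constant. It follows that $\|WT\|_{L^2}\lesssim\||\sin\varphi|^\lambda T\|_{L^2}$.

Next, $T=T*nK(n\,\cdot)$, where $K$ is a fixed Schwartz function with $\widehat K=1$ on $[-2,2]$. We have $W(\varphi)\le(1+n|u|)^\lambda W(\varphi-u)$, so Minkowski's inequality gives $\|WT'\|_{L^2}\lesssim n\|WT\|_{L^2}$.

Derivatives in $w$ are combinations, with smooth coefficients, of the rotation fields $w_a\partial_{w_{a'}}-w_{a'}\partial_{w_a}$. These fields preserve the spherical polynomials of degree at most $2n$ and have $L^2$ operator norm at most $2n$ on them. Altogether,
\[
 \|W\nabla^iG_k\|_2\lesssim2^{k(i-r)}A_k\qquad(0\le i\le R+d).
\]
For $Q\in\D_j$ and $\varepsilon=2^{-\max\{j,k\}}$, the Sobolev inequality on sub-boxes of size $\varepsilon$ gives
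\[
 \|g\|_{L^\infty(Q)}^2\lesssim\sum_{l=0}^d\varepsilon^{2l-d}\|\nabla^lg\|_{L^2(Q)}^2.
\]
By \eqref{eq:height}, $W\asymp(h_Q+2^{-k})^\lambda$ on $Q$. Therefore, for $0\le i\le R$,
\begin{equation}\label{eq:local}
 \sum_{Q\in\D_j}(h_Q+2^{-k})^{2\lambda}\|\nabla^iG_k\|_{L^\infty(Q)}^2\lesssim2^{d\max\{j,k\}}\,2^{2k(i-r)}A_k^2.
\end{equation}

\emph{Step 3: Interpolation.}
If $Q$ is not a root, let $I_Qg=\sum_lg(\theta_{Q,l})L_{Q,l}$ be tensor-product Lagrange interpolation of degree $R-1$. Its $R^d$ nodes are a rescaled copy of a fixed grid in the interior of the box. Then
\[
 \|g-I_Qg\|_{L^\infty(Q)}\lesssim\min\{\|g\|_{L^\infty(Q)},\ \ell_Q^R\|\nabla^Rg\|_{L^\infty(Q)}\}.
\]
If $Q$ is a root, let $I_Q=0$. Put $\epsilon_Q(g)=\ell_Q^{-\beta}h_Q^\lambda\sup_Q|g-I_Qg|$. We claim that
\begin{equation}\label{eq:jk}
 \sum_{Q\in\D_j}\epsilon_Q(G_k)^2\lesssim2^{-|j-k|}A_k^2.
\end{equation}
There are three cases.
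\begin{itemize}
\item If $k\ge j$, then \eqref{eq:local} with $i=0$ gives the bound $2^{-2\beta(k-j)}A_k^2$.
\item If $k<j$, then \eqref{eq:local} with $i=R$ bounds the sum over non-roots by $2^{-2(R-r)(j-k)}A_k^2$.
\item If $k<j$ and $Q$ is a root, then $h_Q=2^{-j}\le2^{k-j}(h_Q+2^{-k})$. So \eqref{eq:local} with $i=0$ bounds the sum over roots by $2^{-2(\lambda-r)(j-k)}A_k^2$.
\end{itemize}
Each of $\beta$, $R-r$ and $\lambda-r$ is at least $\frac12$, which proves \eqref{eq:jk}. The inequalities of Minkowski and Young, with \eqref{eq:Ak}, now give
\begin{equation}\label{eq:square}
 \sum_{Q\in\D}\epsilon_Q(G)^2\lesssim\sum_j\Big(\sum_k2^{-|j-k|/2}A_k\Big)^2\lesssim\|\psi\|^2.
\end{equation}

\emph{Step 4: The approximant.}
Let $V_\T$ be spanned by $\Pi_s$ and the neurons $\sigma_{\theta_{Q,l}}$ for the non-roots $Q\in\Pc(\T)$. This uses at most $\binom{d+s}s+(2R)^d\#\T$ neurons. Summing over these cells, define
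\[
 g=\sum_{Q}\sum_l\Big(\int_Q\frac{y(\theta)^{2\lambda-1}}{y(\theta_{Q,l})^{2\lambda-1}}L_{Q,l}(\theta)\dd\mu(\theta)\Big)\sigma_{\theta_{Q,l}}\in V_\T.
\]
This function does not depend on $\psi$. Since $F$ vanishes outside $\V^\circ$,
\[
 \int_\Omega\psi\,(f_\mu-g)=\sum_{Q\in\Pc(\T)}\int_Qy^{2\lambda-1}(G-I_QG)\dd\mu.
\]
On $Q$ we have $y^{2\lambda-1}\asymp v_Q\ell_Q^{-\beta}h_Q^\lambda$, so the term indexed by $Q$ is $O(v_Q|\mu|(Q)\epsilon_Q(G))$. Apply the Cauchy--Schwarz inequality and \eqref{eq:square}, and take the supremum over unit vectors $\psi\perp\Pi_s$. This bounds the distance from $f_\mu-g$ to $\Pi_s$ as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Let $\mu=a\nu$ with $\|a\|_{L^p(\nu)}\le1$. Put $c_Q=v_Q|\mu|(Q)$ and $a_Q=\|a\|_{L^p(Q,\nu)}$. H\"older's inequality gives $c_Q\le\omega_Qa_Q$. Passing to a child multiplies both $\omega_Q$ and $c_Q$ by at most $2^{-\beta}$. In particular, $\T_0=\{Q:\omega_Q>\gamma_n\}$ is a tree with fewer than $n$ cells, and it does not depend on $a$.

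Let $p\le2$. Then $\sum_{\Pc(\T_0)}c_Q^2\le\gamma_n^2\sum_{\Pc(\T_0)}a_Q^p\le\gamma_n^2$, and Lemma~\ref{lem:tree} gives the bound for $\Ef_{Cn}$.

Now consider the tree $\T=\T_0\cup\{Q:c_Q>\gamma_nn^{-1/p}\}$. By the geometric decay of the weights,
\[
 \sum_{Q\notin\T_0}c_Q^p\le\int|a(\theta)|^p\sum_{Q\ni\theta,\ \omega_Q\le\gamma_n}\omega_Q^p\dd\nu(\theta)\le\frac{\gamma_n^p}{1-2^{-1/2}}\le4\gamma_n^p.
\]
Hence $\#\T\le5n$. Moreover,
\[
 \sum_{Q\in\Pc(\T)}c_Q^2\le(\gamma_nn^{-1/p})^{2-p}\sum_{Q\in\Pc(\T)}\gamma_n^pa_Q^p\le e_n^2,
\]
which gives the bound for $E_{Cn}$.

Let $p>2$. Fewer than $2^{k+1}n$ cells of $\Pc(\T_0)$ satisfy $\gamma_{2^{k+1}n}<\omega_Q\le\gamma_{2^kn}$. By H\"older's inequality, they contribute at most $(2^{k+1}n)^{1-2/p}\gamma_{2^kn}^2\le2e_{2^kn}^2$ to $\sum c_Q^2$. Sum over $k\ge0$ and apply Lemma~\ref{lem:tree}.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

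Constants in this appendix depend only on $d,s,C_0,\kappa$. To $\theta=(w,\varphi)$ we attach
\[
 z=e^{\ii\varphi},\qquad Z=zw\in\mathbb C^d.
\]
The dot product on $\mathbb C^d$ is bilinear, and $|\cdot|$ is the Hermitian norm. Thus $Z\cdot Z=z^2$, $|\operatorname{Im}Z|=y$ and $|1-Z\cdot Z|=2y$. We use the pseudometric
\[
 \dist(\theta,\theta')=\min\{|Z-Z'|,\,|\bar Z-Z'|\}\ge|y-y'|.
\]
Each cell has diameter $O(\ell_Q)$. The identity $|Z-Z'|^2=2-2\operatorname{Re}(z\bar z')\,w\cdot w'$ shows that $|Z-Z'|\le\varepsilon<1$ forces $|z\mp z'|\le\varepsilon$ and $|w\mp w'|\le\varepsilon$, with a common sign. This gives the following counting property.
\begin{itemize}
\item[(P)] For $T\ge1$, a ball of radius $T2^{-j}$ meets $O(T^d)$ cells of level $j$, and its $\mathrm dw\,\mathrm d\varphi$-measure is $O(T^d2^{-jd})$.
\end{itemize}

\subsection*{Step 1: A supply of test functions}

Let $\mathcal A$ be the algebra of functions on $\{zw:|z|=1,\ w\in\Sp^{d-1}\}$ of the form $\sum_{N\ge0}P_N$, where $P_N$ is a homogeneous polynomial of degree $N$ with complex coefficients and $\max_{\Sp^{d-1}}|P_N|$ decays geometrically. For $\Phi\in\mathcal A$ put
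\[
 F_\Phi(w,\cos\varphi)=z^s\Phi(Z)-\bar z^s\Phi(\bar Z)\quad(0<\varphi<\pi),\qquad F_\Phi(w,t)=0\quad(|t|\ge1).
\]
With $\widehat F(w,\tau)=\int F(w,t)e^{-\ii\tau t}\dd t$, define
\[
 [F]^2=\int_{\Sp^{d-1}}\int_\R|\tau|^{2r}|\widehat F(w,\tau)|^2\dd\tau\dd w.
\]
The next lemma is an instance of the range theorem for the Radon transform \citep{Helgason}. We give a direct proof.

\begin{lemma}\label{lem:test}
Let $\Phi=(1-Z\cdot Z)^{2R+1}G$ with $G\in\mathcal A$. There is a complex-valued $\psi_\Phi\in L^2(\Omega)$, linear in $\Phi$, such that $\|\psi_\Phi\|=c_{d,s}[F_\Phi]$ and
\begin{equation}\label{eq:test}
 \int_\Omega\psi_\Phi(x)\sigma_s(w\cdot x-t)\dd x=F_\Phi(w,t)\qquad(w\in\Sp^{d-1},\ t\in\R).
\end{equation}
Moreover, $\int_\Omega\psi_\Phi=0$.
\end{lemma}

\begin{proof}
Each application of $\partial_t=-y^{-1}\partial_\varphi$ lowers the order of vanishing at $\varphi=0,\pi$ by at most two. Hence $F_\Phi(w,\cdot)\in C^R(\R)$, with norm controlled by the $C^R$ norm of $\varphi\mapsto G(e^{\ii\varphi}w)$. Since $r<R$, we have $[F_\Phi]<\infty$. Replacing $G$ by its partial sums gives functions that converge to $F_\Phi$ uniformly and in $[\,\cdot\,]$. It therefore suffices to treat a polynomial $\Phi=\sum_NP_N$, for which
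\[
 F_\Phi(w,\cos\varphi)=2\ii\sum_NP_N(w)\sin((N+s)\varphi).
\]

For $k\ge1$ we have $\sin k\varphi=\sqrt{1-t^2}\,U_{k-1}(t)$, where $U_{k-1}$ is the Chebyshev polynomial of the second kind. This function has the parity of $k-1$ and is orthogonal on $[-1,1]$ to polynomials of degree less than $k-1$. Its Fourier transform is thus $\tau^{k-1}\Lambda_k(\tau^2)$, where $\Lambda_k$ is entire and $|\Lambda_k(\tau^2)|\le C_ke^{|\operatorname{Im}\tau|}$. Put $\Lambda_0=0$ and
\[
 \Psi(\xi)=\frac{2\ii(-\ii)^{s+1}}{s!}\sum_NP_N(\xi)(\xi\cdot\xi)^s\Lambda_{N+s}(\xi\cdot\xi),\qquad\xi\in\mathbb C^d.
\]
Then $\Psi$ is entire, and $s!\,\Psi(\tau w)=(-\ii\tau)^{s+1}\widehat F_\Phi(w,\tau)$ for real $\tau$. In polar coordinates, $\|\Psi\|_{L^2(\R^d)}$ is a constant multiple of $[F_\Phi]$.

If $\tau^2=\xi\cdot\xi$, then
\[
 2(\operatorname{Im}\tau)^2=|\xi\cdot\xi|-\operatorname{Re}(\xi\cdot\xi)\le2|\operatorname{Im}\xi|^2.
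\]
So $|\Psi(\xi)|$ is at most a polynomial in $|\xi|$ times $e^{|\operatorname{Im}\xi|}$. By the Paley--Wiener--Schwartz theorem, $\Psi$ is the Fourier transform of a function $\psi_\Phi\in L^2$ supported in the unit ball. The Fourier slice theorem shows that $F_\Phi$ solves \eqref{eq:ode} with $\psi=\psi_\Phi$, which proves \eqref{eq:test}. For $t<-1$ the left side of \eqref{eq:test} is a polynomial in $t$ that vanishes identically. Its coefficient of $t^s$ gives $\int\psi_\Phi=0$.
\end{proof}

\subsection*{Step 2: Selecting cells}

The $n$ heaviest cells may have very different sizes. We show that, after discarding at most half of them, the ratios of their sizes are controlled by the separation
\[
 \Delta(Q,Q')=1+\frac{\dist(Q,Q')}{\max\{\ell_Q,\ell_{Q'}\}}+\frac{h_Q}{h_{Q'}}+\frac{h_{Q'}}{h_Q}\ \ge3.
\]
This is the only place where \eqref{eq:regular} is used. Put $\delta_Q=\ell_Qh_Q$.

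\begin{lemma}\label{lem:select}
Under \eqref{eq:regular}, there are a constant $B\ge1$ and a family $\G$ of at least $n/2$ cells with $\omega_Q\ge\gamma_n$ such that, for all $Q,Q'\in\G$,
\begin{equation}\label{eq:temperate}
 \frac{v_Q}{v_{Q'}}\le\Delta(Q,Q')^B,\qquad
 \frac{\delta_Q}{\delta_{Q'}}\le\Delta(Q,Q')^B,\qquad
 \sum_{Q''\in\G}\Delta(Q,Q'')^{-B}\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
Let $\G_0$ consist of $n$ cells with $\omega_Q\ge\gamma_n$. Condition \eqref{eq:regular} implies
\begin{equation}\label{eq:heavy}
 \#\{Q\in\D:\omega_Q\ge u\gamma_n\}\le n(C_0/u)^{1/\kappa}\qquad(u>1).
\end{equation}
Put $A=\max\{2,4d\kappa/\beta\}$. For $k\ge2$, call $Q\in\G_0$ \emph{$k$-bad} if some $Q'\in\G_0$ satisfies $\ell_{Q'}=2^{-k}\ell_Q$ and $\Delta(Q,Q')\le2^{k/A}$. In that case
\[
 h_{Q'}\ge2^{-k/2}h_Q\ge2^{-k/2}\ell_Q=2^{k/2}\ell_{Q'}.
\]
So $Q'$ has an ancestor $Q^*$ exactly $\lfloor k/2\rfloor$ generations above it, and $\omega_{Q^*}\ge2^{\beta\lfloor k/2\rfloor}\gamma_n$.

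Given $k$ and $Q^*$, the level of $Q$ is determined, $\ell_{Q^*}\le\ell_Q$, and $\dist(Q,Q^*)\le2^{k/A}\ell_Q$. By (P) there are $O(2^{kd/A})$ choices of $Q$. By \eqref{eq:heavy}, the number of $k$-bad cells is thus
\[
 O\big(n\,2^{kd/A}\,2^{-k\beta/(2\kappa)}\big)=O\big(n\,2^{-k\beta/(4\kappa)}\big).
\]
Choose a constant $k_0$ such that at most $n/2$ cells are $k$-bad for some $k\ge k_0$. Remove these cells to obtain $\G$.

If $Q,Q'\in\G$ and $\ell_Q/\ell_{Q'}=2^k$, then either $k<k_0$ or $2^k<\Delta(Q,Q')^A$. In both cases $\ell_Q/\ell_{Q'}\le\Delta(Q,Q')^{A'}$, where $A'=\max\{A,k_0\}$. Since also $h_Q/h_{Q'}\le\Delta(Q,Q')$, the first two bounds in \eqref{eq:temperate} hold for large $B$.

Finally, fix $Q\in\G$ and $T\ge3$. The cells $Q'\in\G$ with $\Delta(Q,Q')\le T$ occupy $O(\log T)$ levels. They satisfy $\ell_Q\le T^{A'}\ell_{Q'}$ and $\dist(Q,Q')\le T^{A'+1}\ell_{Q'}$. By (P) there are $O(T^{(A'+1)d}\log T)$ of them. The third bound follows once $B\ge(A'+1)d+1$.
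\end{proof}

Fix an integer $L>\max\{2B(R+2),\,2d+2\}$ and put $M=L+2R$. Let $K\ge3$ and $J\in\mathbb N$ be large constants. They are chosen in Step 5, and until then no implied constant depends on them.

By \eqref{eq:temperate}, each $Q\in\G$ has $O(K^B)$ neighbors with $\Delta\le K$. A greedy choice gives cells $Q_1,\dots,Q_{n'}\in\G$ with
\begin{equation}\label{eq:separated}
 K^{-B}n\lesssim n'\le n,\qquad \Delta_{ij}:=\Delta(Q_i,Q_j)>K\quad(i\ne j).
\end{equation}
These cells are disjoint, because intersecting cells have $\Delta=3$. We abbreviate $\ell_{Q_i}$ by $\ell_i$, and similarly for $h_i,v_i,\delta_i$. Let $S_i$ be a $J$th-generation descendant of $Q_i$ with $\nu(S_i)\ge2^{-dJ}\nu(Q_i)$. Pick $\theta_i\in S_i$, with associated $w_i,z_i,Z_i,y_i$. By \eqref{eq:height}, $y_i\ge2h_i\ge2\ell_i$.

For $\theta\in\V^\circ$ define
\[
 \Delta_i(\theta)=1+\frac{\dist(\theta,Q_i)}{\ell_i}+\frac{h_i}{y}.
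\]
We have $y\le2\pi h_i+\dist(\theta,Q_i)\lesssim h_i\Delta_i(\theta)$. Writing $h_i/h_j=(h_i/y)(y/h_j)$ and using the triangle inequality, we obtain
\begin{equation}\label{eq:triangle}
 \Delta_{ij}\lesssim\Delta_i(\theta)\Delta_j(\theta).
\end{equation}

\subsection*{Step 3: Peak functions}

We use powers of the generating function of the Chebyshev polynomials. With $\eta_i=1-\ell_i$, put
\[
 q_i(Z)=1-2\eta_i\bar z_i\,Z\cdot w_i+\eta_i^2\bar z_i^2\,Z\cdot Z,\qquad
 \Phi_i(Z)=\Big(\frac{1-Z\cdot Z}{1-z_i^2}\Big)^{M}\Big(\frac{\ell_i^2}{q_i(Z)}\Big)^{2M}.
\]
We have $1/q_i(zw)=\sum_N(\eta_i\bar z_iz)^NU_N(w\cdot w_i)$. By parity, $U_N(w\cdot w_i)$ agrees on the sphere with a homogeneous polynomial of degree $N$, and it is bounded by $N+1$. Hence $1/q_i\in\mathcal A$, and Lemma~\ref{lem:test} applies to every product $\Phi_i\Phi_j$.

\begin{lemma}\label{lem:peak}
For $0\le k\le R$, $a\in\{0,s\}$ and $\theta\in\V^\circ$,
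\begin{equation}\label{eq:decay}
 |\partial_t^k(z^a\Phi_i(Z))|+|\partial_t^k(\bar z^a\Phi_i(\bar Z))|\lesssim\delta_i^{-k}\Delta_i(\theta)^{-L}.
\end{equation}
If $J$ is large enough, then for $\theta\in S_i$,
\begin{equation}\label{eq:peak}
 |\Phi_i(Z)-1|+|z^s-z_i^s|\lesssim2^{-J},\qquad|\Phi_i(\bar Z)|\le\tfrac1{32}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w\cdot w_i=\cos\vartheta$ and $\zeta_\pm=z\bar z_ie^{\pm\ii\vartheta}$. Then $q_i(Z)=(1-\eta_i\zeta_+)(1-\eta_i\zeta_-)$, and
\[
 |1-\eta_i\zeta_\pm|^2=\ell_i^2+\eta_i|1-\zeta_\pm|^2,\qquad
 |1-\zeta_+|^2+|1-\zeta_-|^2=2|Z-Z_i|^2.
\]
Put $X=1+|Z-Z_i|/\ell_i$ and $Y=y/y_i$, so that $Y\le X$. Both factors of $q_i$ have modulus at least $\ell_i$, and one has modulus at least $\ell_iX/2$. Thus
\begin{equation}\label{eq:size}
 |\Phi_i(Z)|\le Y^M(2/X)^{2M}.
\end{equation}
A $\varphi$-derivative costs a factor $O(1/y)$ when it falls on $(1-z^2)^M$, and $O(1/\ell_i)$ when it falls on $q_i^{-2M}$ or $z^a$. Also, $\partial_t^k=\sum_{l\le k}O(y^{l-2k})\partial_\varphi^l$. Hence
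\[
 |\partial_t^k(z^a\Phi_i(Z))|\lesssim Y^MX^{-2M}y^{-k}\Big(\frac1y+\frac1{\ell_i}\Big)^k
 \le\delta_i^{-k}X^{-2M}Y^M\Big(1+\frac1Y\Big)^{2R}.
\]
Now
\[
 Y^M(1+1/Y)^{2R}=(1+Y)^M(1+1/Y)^{-L}\le(2X)^M(1+1/Y)^{-L},
\]
and $X(1+1/Y)\ge\Delta_i(\theta)$. Since $M\ge L$, this bounds the first term of \eqref{eq:decay}. The same computation applies with $(\bar z,\bar Z)$ in place of $(z,Z)$.

For $\theta\in S_i$ we have $|z-z_i|+|Z-Z_i|\lesssim2^{-J}\ell_i$. Hence $(1-\eta_i\zeta_\pm)/\ell_i$ and $(1-z^2)/(1-z_i^2)$ are all $1+O(2^{-J})$, which gives the first bound in \eqref{eq:peak}. For large $J$ we have $|Z-Z_i|\le\ell_i$. Then $Y\le2$ and $|\bar Z-Z_i|\ge2y_i-\ell_i\ge3\ell_i$. Applying \eqref{eq:size} at $\bar Z$ gives $|\Phi_i(\bar Z)|\le2^{-M}\le\frac1{32}$.
\end{proof}

\subsection*{Step 4: From networks to matrices of low rank}

For $g\in L^2(\Omega)$, define the $n'\times n'$ matrix
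\[
 \Hb(g)_{ij}=\sqrt{v_iv_j}\int_\Omega g\,\psi_{\Phi_i\Phi_j}.
\]
Let $\mathbf u(Z)$ be the column vector with entries $\sqrt{v_i}\,\Phi_i(Z)$. By \eqref{eq:test}, for $\theta\in\V^\circ$,
\begin{equation}\label{eq:ranktwo}
 \Hb(\sigma_\theta)=z^s\,\mathbf u(Z)\mathbf u(Z)^\top-\bar z^s\,\mathbf u(\bar Z)\mathbf u(\bar Z)^\top.
\end{equation}
Any other neuron is either a multiple of one of these or, by Lemma~\ref{lem:test}, is sent to zero. Consequently,
\begin{equation}\label{eq:rank}
 \operatorname{rank}\Hb(g)\le2m\qquad(g\in\Sigma_m^s).
\end{equation}

\begin{lemma}\label{lem:bessel}
The Frobenius norm satisfies $\|\Hb(g)\|_F\lesssim\|g\|$ for all $g\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
Let $\sum_{i,j}|c_{ij}|^2=1$, and put
\[
 F_i=\sum_jc_{ij}\sqrt{v_iv_j}\,F_{\Phi_i\Phi_j},\qquad c_i=\max_j|c_{ij}|.
\]
By duality and Lemma~\ref{lem:test}, it suffices to prove $[\sum_iF_i]\lesssim1$. For $0\le k\le R$, the Leibniz rule and \eqref{eq:decay} give
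\[
 \sqrt{v_iv_j}\,|\partial_t^kF_{\Phi_i\Phi_j}|
 \lesssim\sqrt{v_iv_j}\,\min\{\delta_i,\delta_j\}^{-k}\Delta_i^{-L}\Delta_j^{-L}
 \lesssim v_i\delta_i^{-k}\Delta_{ij}^{B(R+1)-L/2}\Delta_i^{-L/2}.
\]
The second inequality uses \eqref{eq:temperate} and \eqref{eq:triangle}. The exponent of $\Delta_{ij}$ is at most $-B$, so summing over $j$ gives
\begin{equation}\label{eq:Fi}
 |\partial_t^kF_i|\lesssim c_iv_i\delta_i^{-k}\Delta_i^{-L/2}.
\end{equation}

We need two properties of the envelopes $\Delta_i^{-L/2}$. First, fix $\theta$ and let $i_0$ minimize $\Delta_i(\theta)$. Then $\Delta_{i_0i}\lesssim\Delta_i(\theta)^2$ by \eqref{eq:triangle}. As $L\ge4B$,
\[
 \sum_i\Delta_i(\theta)^{-L/2}\lesssim\sum_i\Delta_{i_0i}^{-L/4}\lesssim1.
\]
Second, $|\mathrm dt|=y\dd\varphi$ and $y\lesssim h_i\Delta_i$. As $L/2-1>d$, property (P) gives
\[
 v_i^2\int_{\Sp^{d-1}}\int_{-1}^1\Delta_i^{-L/2}\dd t\dd w\lesssim v_i^2h_i\ell_i^d=\delta_i^{2r}.
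\]

For each power of two $\delta$, let $G_\delta=\sum_{i:\delta_i=\delta}F_i$. These two properties, \eqref{eq:Fi} and the Cauchy--Schwarz inequality show that
\begin{equation}\label{eq:Gdelta}
 \|\partial_t^kG_\delta\|_{L^2(\mathrm dw\,\mathrm dt)}^2\lesssim\delta^{2r-2k}\sum_{i:\delta_i=\delta}c_i^2\qquad(0\le k\le R).
\end{equation}
Another use of the Cauchy--Schwarz inequality gives
\[
 |\tau|^{2r}\Big|\sum_\delta\widehat G_\delta\Big|^2\le
 \Big(\sum_\delta\frac{|\delta\tau|^{2r}}{1+|\delta\tau|^{2R}}\Big)
 \Big(\sum_\delta\delta^{-2r}(1+|\delta\tau|^{2R})|\widehat G_\delta|^2\Big).
\]
The first factor is bounded uniformly in $\tau$, because $0<r<R$. Integrate, and apply Plancherel's theorem and \eqref{eq:Gdelta} with $k=0$ and $k=R$. The result is $[\sum_iF_i]^2\lesssim\sum_ic_i^2\le1$.
\end{proof}

\subsection*{Step 5: A target of high rank}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
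Put
\[
 f_i=\frac1{v_i\nu(S_i)}\int_{S_i}\sigma_\theta\dd\nu(\theta),\qquad f=\sum_{i=1}^{n'}f_i.
\]
The sets $S_i$ are disjoint and $v_i\nu(S_i)^{1-1/p}\ge2^{-dJ}\gamma_n$. Hence
\begin{equation}\label{eq:norms}
 \|f_i\|_{\Fp}\le2^{dJ}\gamma_n^{-1},\qquad\|f\|_{\Fp}\le2^{dJ}(n')^{1/p}\gamma_n^{-1}.
\end{equation}

Draw $\theta^{(i)}$ independently from the normalized restrictions of $\nu$ to $S_i$, with associated $z^{(i)}$ and $Z^{(i)}$. Define the matrices
\[
 \Pb_{ji}=\sqrt{v_j/v_i}\,\Phi_j(Z^{(i)}),\qquad
 \widetilde\Pb_{ji}=\sqrt{v_j/v_i}\,\Phi_j(\overline{Z^{(i)}}),
\]
together with $\mathbf D=\operatorname{diag}((z^{(i)})^s)$ and the deterministic unitary matrix $\mathbf U=\operatorname{diag}(z_i^s)$. By \eqref{eq:ranktwo},
\[
 \Hb(f)=\mathbb E\big[\Pb\mathbf D\Pb^\top-\widetilde\Pb\,\overline{\mathbf D}\,\widetilde\Pb^\top\big].
\]

Since $\Delta_i\le\frac32$ on $Q_i$, \eqref{eq:triangle} gives $\Delta_j(\theta^{(i)})\gtrsim\Delta_{ij}$. For $j\ne i$, it follows from \eqref{eq:temperate}, \eqref{eq:separated} and \eqref{eq:decay} that
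\[
 |\Pb_{ji}|+|\widetilde\Pb_{ji}|\lesssim\Delta_{ij}^{B/2-L}\le K^{-1}\Delta_{ij}^{-B}.
\]
The diagonal entries are controlled by \eqref{eq:peak}. We now fix $J$ and $K$ so large that all absolute row and column sums of $\Pb-\mathbf I$, $\widetilde\Pb$ and $\mathbf D-\mathbf U$ are at most $\frac1{10}$. Then $n'\asymp n$. By the Schur test, these three matrices have operator norm at most $\frac1{10}$, and so
\[
 \|\Hb(f)-\mathbf U\|_{\mathrm{op}}\le(1.1^2-1)+0.1+0.01<\tfrac12.
\]
Thus every singular value of $\Hb(f)$ is at least $\frac12$.

Let $m\le n'/4$ and $g\in\Sigma_m^s$. By \eqref{eq:rank}, the kernel of $\Hb(g)$ has dimension at least $n'/2$. Applying $\Hb(f-g)$ to an orthonormal basis of this kernel gives $\|\Hb(f-g)\|_F^2\ge n'/8$. Lemma~\ref{lem:bessel} then yields $\|f-g\|\gtrsim\sqrt n$. After normalizing $f$ by \eqref{eq:norms}, we obtain $E_m\gtrsim n^{1/2-1/p}\gamma_n$.

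For the linear bound, consider the matrix
\[
 \mathbf T_{ji}=\Hb(f_i)_{jj}=\mathbb E\big[\mathbf D_{ii}(\Pb_{ji})^2-\overline{\mathbf D_{ii}}(\widetilde\Pb_{ji})^2\big].
\]
The same row and column estimates give $\|\mathbf T-\mathbf U\|_{\mathrm{op}}<\frac12$. Let $\dim V\le m\le n'/4$, and let $g_i$ be the orthogonal projection of $f_i$ onto $V$. The matrix $(\Hb(g_i)_{jj})_{j,i}$ has rank at most $m$. As before,
\[
 \frac{n'}8\le\sum_{i,j}|\Hb(f_i-g_i)_{jj}|^2\lesssim\sum_i\|f_i-g_i\|^2.
\]
So $\|f_i-g_i\|\gtrsim1$ for some $i$, and \eqref{eq:norms} gives $\El_m\gtrsim\gamma_n$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fixed}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For every $p$, Corollary~\ref{cor:upper} gives
\begin{equation}\label{eq:allp}
 E_{Cn}^2\lesssim\sum_{k\ge0}e_{2^kn}^2.
\end{equation}
If $e_m\lesssim\rho_m$, the right side is $O(\rho_n^2)$. Since $E_m$ is nonincreasing and $(\rho_m)$ is of power type, $E_m\lesssim\rho_m$.

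Conversely, suppose that $E_m\lesssim\rho_m$ but $e_m/\rho_m$ is unbounded. Then there are infinitely many $n$ such that $e_k/\rho_k\le e_n/\rho_n$ for all $k\le n$, and $e_n/\rho_n\to\infty$ along these $n$. For such $n$,
\[
 \frac{\gamma_k}{\gamma_n}=\Big(\frac nk\Big)^{\frac12-\frac1p}\frac{e_k}{e_n}\le\Big(\frac nk\Big)^{\frac12}\frac{\rho_k}{\rho_n}\lesssim\Big(\frac nk\Big)^{\alpha_2+\frac12}\qquad(k\le n).
\]
So \eqref{eq:regular} holds with constants independent of $n$. Lemma~\ref{lem:lower} gives $ce_n\le E_{\lfloor cn\rfloor}\lesssim\rho_n$ for all large such $n$, a contradiction. This proves the first equivalence.

If $e_m\asymp\rho_m$, then \eqref{eq:regular} holds for all $n$ with fixed constants. Hence $E_m\gtrsim e_{\lceil m/c\rceil}\gtrsim\rho_m$, and so $E_m\asymp\rho_m$.

If $E_m\asymp\rho_m$, then $e_m\lesssim\rho_m$ by the first equivalence. Split the sum in \eqref{eq:allp} at $k_0$, and use $e_{2^kn}^2\le2^ke_n^2$ for $k<k_0$. This gives
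\[
 \rho_n^2\lesssim2^{k_0}e_n^2+2^{-2\alpha_1k_0}\rho_n^2,
\]
with a constant independent of $k_0$ and $n$. For large $k_0$ the last term can be absorbed, so $e_n\gtrsim\rho_n$. This proves (i).

In (ii), the condition $\gamma_{2m}\gtrsim\gamma_m$ implies \eqref{eq:regular} for all $n$ with fixed constants. It also implies $e_n\asymp e_m$ whenever $n\asymp m$. The claim follows from Lemma~\ref{lem:lower} and the bound $E_{Cn}\le Ce_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Corollary~\ref{cor:upper} gives $\El_{Cn}\le\Ef_{Cn}\le C\gamma_n$. Under \eqref{eq:regular}, Lemma~\ref{lem:lower} gives $\Ef_m\ge\El_m\ge c\gamma_n$ for $m\le cn$. The preceding proof therefore applies with $\gamma_n$ in place of $e_n$.
\end{proof}

\section{Proofs in Section~\ref{sec:rates}}\label{app:rates}

Put $u=1-1/p$. We twice use the following consequence of Theorem~\ref{thm:main}(i): for $(\rho_m)$ of power type,
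\begin{equation}\label{eq:sandwich}
 E_m\lesssim\rho_m\lesssim e_m\quad\Longrightarrow\quad E_m\asymp\rho_m\asymp e_m.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
(i) A Euclidean ball of radius $\ell h$ meets $O(1)$ cells with $\ell_Q=\ell$ and $h_Q=h$, since such cells have size comparable to $\ell$ in $w$ and to $\ell h$ in $b$. Hence $O((\ell h)^{-d_0})$ of these cells have positive mass. As $v_Q=(\ell h)^\beta h^{(d-1)/2}$, summing over dyadic $\ell$ and $h$ gives
\[
 \#\{Q:\nu(Q)>0,\ v_Q>\varepsilon\}\lesssim\sum_h\big(\varepsilon^{-1}h^{\frac{d-1}2}\big)^{d_0/\beta}\lesssim\varepsilon^{-d_0/\beta}.
\]
Corollary~\ref{cor:upper} with $p=1$ now yields
\begin{equation}\label{eq:box}
 E_m(\nu,p)\le E_m(\nu,1)\lesssim m^{-\frac12-\frac\beta{d_0}}.
\end{equation}
For $d_0=d$ this holds for every $\nu$, with a constant depending only on $d$ and $s$, and recovers \eqref{eq:barron}.

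For the lower bound, fix a root $Q_0$ with $\nu_0(Q_0)>0$. At level $j$, it contains $O(2^{jd_0})$ cells of positive $\nu_0$-mass, and each has $\nu_0$-mass $O(2^{-jd_0})$. For small $c>0$, the cells with $\nu_0(Q)\ge c2^{-jd_0}$ therefore carry half of $\nu_0(Q_0)$, and there are $\gtrsim2^{jd_0}$ of them. Thus $\gamma_m\gtrsim m^{-\beta/d_0-u}$, that is, $e_m\gtrsim m^{-1/2-\beta/d_0}$. Apply \eqref{eq:sandwich}.

(ii) If the absolutely continuous part of $\nu$ has a nonzero density $g$, apply (i) with $d_0=d$ and $\nu_0=\min\{g,1\}\dd w\dd b$.

Let $\nu$ be singular, $p>1$ and $\varepsilon>0$. Choose a compact Lebesgue-null set $S\subset\V^\circ$ with $\nu(\V^\circ\setminus S)\le\varepsilon$. It meets $o(2^{jd})$ cells of level $j$. Since $v_Q\le\ell_Q^\beta$, Corollary~\ref{cor:upper} gives $E_m(\nu|_S,1)=o(m^{-1/2-\beta/d})$. If $\|a\|_{L^p(\nu)}\le1$, the restriction of $a$ to $\V^\circ\setminus S$ has $L^1(\nu)$ norm at most $\varepsilon^u$. Approximate the two parts separately, using \eqref{eq:box} for the second, and represent the polynomial part exactly. We obtain
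\[
 \limsup_{m\to\infty}m^{\frac12+\frac\beta d}E_m\le C(d,s)\,\varepsilon^u.
\]
Since $u>0$, letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
For the nonincreasing sequence $(\gamma_m)$ we have $\sup\{\alpha:\gamma_m=O(m^{-\alpha})\}=1/t^*$. By \eqref{eq:box} with $d_0=d$, the bound $E_m=O(m^{-\alpha})$ holds for some $\alpha>0$. The first formula now follows from Theorem~\ref{thm:main}(i) with $\rho_m=m^{-\alpha}$.

If $\nu$ has compact support in $\V^\circ$, then $h_Q\asymp1$ on cells of positive mass, and
\[
 \sum_Q\omega_Q^t\asymp\sum_j2^{-j\beta t}\sum_{Q\in\D_j}\nu(Q)^{ut}.
\]
By the root test, the series converges if $T_\nu(ut)<\beta t$ and diverges if $T_\nu(ut)>\beta t$. The function $T_\nu(ut)-\beta t$ is strictly decreasing in $t$, which gives the second formula.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pdep}]
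(i) Let $N\ge2$ be the number of positive $\pi_i$. Let $t>0$ be the unique solution of $\sum_{\pi_i>0}(2^{-\beta}\pi_i^u)^t=1$. Then $\omega_Q^t$ equals the sum of $\omega_{Q'}^t$ over the children $Q'$ of $Q$.

For small $\varepsilon$, consider the tree $\T=\{Q:\omega_Q>\varepsilon\}$. The partition $\Pc(\T)$ has exactly $1+(N-1)\#\T$ cells of positive mass. Their weights are comparable to $\varepsilon$, and the $t$th powers of these weights sum to $\omega_{Q_0}^t$. Hence $\#\T\asymp\varepsilon^{-t}$, and $\gamma_m\asymp m^{-1/t}$.

Put $q=ut$. Then $\sum_i\pi_i^q=2^{\beta t}>1$, so $q<1$ and $q$ solves the stated equation. The solution is unique because the left side of that equation is nonincreasing in $q$ and the right side is strictly increasing. Moreover $D_q=\beta t/(1-q)$, so
\[
 \frac1t+\frac1p-\frac12=\frac12+\frac{1-q}t=\frac12+\frac\beta{D_q}.
\]
Theorem~\ref{thm:main}(i) gives the rate. The equation also shows that $q$ increases strictly with $p$. The R\'enyi entropy $D_q$ decreases strictly in $q$ unless the positive $\pi_i$ are all equal.

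(ii) Let $\rho_m=m^{-1/2-\beta/d-(\alpha-1)u}$ and $\|a\|_{L^p(\nu)}\le1$. Represent the first $m$ atoms exactly. By H\"older's inequality, the rest of $a$ has $L^1(\nu)$ norm $O(m^{-(\alpha-1)u})$. So \eqref{eq:box} gives $E_{2m}\lesssim\rho_m$.

For $m=2^{jd}$, the first $m$ atoms lie in $m$ different cells, each of weight $\gtrsim m^{-\beta/d-\alpha u}$. By monotonicity, $\gamma_m\gtrsim m^{-\beta/d-\alpha u}$ for all $m$, that is, $e_m\gtrsim\rho_m$. Apply \eqref{eq:sandwich}.
\end{proof}

\end{document}
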